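# Sample Average Optimal Controls for Rough Gaussian Targets: Existence Without Convexity and Loss of Accumulation Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consistency theorems for sample average approximations in optimal control describe the accumulation points of approximate optimal controls. We ask whether these controls, and their accumulation points, exist. We study free-endpoint problems with a compact control set and data whose state derivatives are Lipschitz. The running cost couples the state, smoothly and nondegenerately, to a random target. The target path has a Gaussian component with stationary increments, arbitrarily small amplitude, and roughness index $\alpha\in(0,1]$; Brownian motion has $\alpha=1/2$. We prove that, from a fixed sample size on, almost surely no optimal relaxed control mixes distinct velocities. The sampled problem therefore has an ordinary solution without any convexity assumption. For control-affine problems with an injective input matrix and box or ball constraints, every sampled solution is bang-bang. These solutions then have no $L_2$ accumulation point unless the original problem has a bang-bang solution. Both conclusions can fail for every $\alpha>1$. We apply the results to search and tracking.

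## I. INTRODUCTION

This paper concerns the uncertain optimal control problem of Phelps, Royset and Gong [1], in which one minimizes $\mathbb E[G(\int r\,dt)]$ over the trajectories of a nonlinear system. The motivating application is search for a randomly moving target. In [1] the expectation is replaced by a sample average, and the approximation is shown to be consistent in the sense of Polak [2]. In particular, $L_2$ accumulation points of solutions of the sampled problems solve the original problem. However, the admissible set is not compact in $L_2$, and the velocity sets need not be convex. Do the sampled problems have solutions, and do these solutions have accumulation points?

The consistency theory was extended to uncertain dynamics in [3]. Recent quantitative work treats control-affine systems. Melnikov and Milz [4] and Aronna, Machado and Sierra Fonseca [5] obtain compactness of the optimal controls from a strongly convex control cost. Javeed and Milz [6] need no such cost, and prove limit theorems for the objective and the optimal value.

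Classical existence theorems require Filippov's convexity condition or a special structure, such as linearity in the state [7], [8]. Without these, existence is known for Baire-generic integrands [9]. Similarly, Baire-generic perturbations that are linear in the control make the solution of an affine problem bang-bang [10]. A generic set can have probability zero, so these results do not decide what happens for a sample from a given target model. Bressan and Staicu [11] construct random extremal solutions of differential inclusions, but do not minimize a cost.

We answer both questions for targets whose paths have a rough Gaussian component and enter the cost nondegenerately. Almost surely, optimal relaxed controls of the sampled problem do not mix distinct velocities. The dynamics are not driven by the noise, and need only be $C^{1,1}$ in the state, continuous in the control and measurable in time. There are no terminal or state constraints.

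This has two consequences. The sampled problems have ordinary solutions, even when the original problem has none. In the control-affine case, under mild conditions on the inputs, sampling also removes every singular arc. The consistency theorem of [1] then has no accumulation point of minimizers to apply to, unless the original problem has a bang-bang solution.

The proof compares two estimates. If an optimal control mixes velocities near some time, it can respond cheaply to a local change of one target path. This gives the optimal value a definite negative curvature at every small time scale. Here we use the storage-function argument of singular linear-quadratic theory [12]. On the other hand, the optimal value has little total curvature along each line, so a random path avoids this situation. This step is a continuous analogue of the isolation arguments of discrete optimization [13], [14]. The general idea that noise can restore well-posedness is familiar for differential equations [15].

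Section II states the problem and the assumptions. Section III introduces relaxed controls and local perturbations of a target path. Section IV proves the two estimates, and Section V derives the main results. Section VI treats search and tracking, and shows that the range of the roughness index is sharp.

## II. FORMULATION OF THE PROBLEM WITH A RANDOM TARGET

Let $\Xi\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be nonempty and compact. Let $H$ be the set of pairs $\eta=(\xi,u)$ with $\xi\in\Xi$ and $u:[0,1]\to U$ measurable. The trajectory $x^\eta$ solves
$$\dot x(t)=h(x(t),u(t),t),\qquad x(0)=\xi. \tag{1}$$

The random parameter is $\omega=(\vartheta,b)$, with law $P$. Here $\vartheta$ lies in an arbitrary measurable space and $b\in C([0,1];\mathbb R^l)$. The target follows the path $y(t,\omega)=y^0(t,\vartheta)+b(t)$, where $y^0$ is measurable and each $y^0(\cdot,\vartheta)$ is Lipschitz. Put
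$$z(\eta,\omega)=\int_0^1\big[\ell(x^\eta(t),u(t),t,\vartheta)+\rho(x^\eta(t),y(t,\omega))\big]dt. \tag{2}$$
Let $\omega_1,\omega_2,\dots$ be independent with law $P$, and write $y_i=y(\cdot,\omega_i)$.

**Problem $B$:** Minimize $J(\eta)=\mathbb E^P[G(z(\eta,\omega))]$ over $H$.

**Problem $B^M$:** Minimize $J^M(\eta)=\frac1M\sum_{i=1}^M G(z(\eta,\omega_i))$ over $H$.

**Assumption 1.** The functions $h$ and $\ell$ are jointly measurable, continuous in $(x,u)$ and differentiable in $x$. For each $\vartheta$ and on each bounded set of states, $h,h_x,\ell,\ell_x$ are bounded and Lipschitz in $x$, uniformly in $(u,t)$. All trajectories exist on $[0,1]$ and stay in one compact set $X_0$.

**Assumption 2.** The function $\rho$ is of class $C^3$, $G$ has a locally Lipschitz derivative, and $\mathbb E^P\sup_{\eta\in H}|G(z(\eta,\omega))|<\infty$.

**Definition 1.** A *Gaussian law of index* $\alpha>0$ is the law $\gamma$ of a continuous process $b$ with $b(0)=0$ whose components are independent centered Gaussian processes satisfying
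$$\mathbb E|b_j(t)-b_j(s)|^2=\int_{\mathbb R}|e^{\mathrm i\lambda(t-s)}-1|^2f(\lambda)\,d\lambda .$$
Here $f$ is even, $\int\min(1,\lambda^2)f\,d\lambda<\infty$, and for some $c,C>0$,
$$f(\lambda)\ge c(1+|\lambda|)^{-2\alpha-1}\ \ (\lambda\in\mathbb R),\qquad f(\lambda)\le C|\lambda|^{-2\alpha-1}\ \ (|\lambda|\ge1). \tag{3}$$

**Assumption 3.** The law $P$ is absolutely continuous with respect to a product $\pi\otimes\gamma$ of probability measures, where $\gamma$ is a Gaussian law of index $\alpha\in(0,1]$.

Every nonzero multiple of a fractional Brownian motion qualifies. Absolute continuity also allows conditioning on an event of positive probability, as in the acceptance-rejection sampling of [1].

**Assumption 4.** The derivative $G'$ never vanishes. There is an $M_0$ such that, for Lebesgue-almost every $(y_1,\dots,y_{M_0})\in(\mathbb R^l)^{M_0}$,
$$\bigcap_{i=1}^{M_0}\ker\rho_{yx}(x,y_i)=\{0\}\qquad\text{for all }x\in X_0 .$$

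Here $\rho_{yx}$ is the $l\times n$ matrix of mixed derivatives. The condition says that the targets jointly detect every displacement of the state. It holds with $M_0=1$ for $\rho=|x-y|^2$ and for $\rho=\langle x,y\rangle$.

**Remark 1.** The running cost in [1] is continuously differentiable in time, and the integrand in (2) need not be. This difference can be removed. Let $\Xi=\{\xi\}$ and $\hat\rho(x,t,\omega)=\int_t^1\rho(x,y(s,\omega))ds$. Differentiating $\hat\rho$ along a trajectory shows that (2) is unchanged if its integrand is replaced by
$$r=\ell+\hat\rho(\xi,0,\omega)+\hat\rho_x(x,t,\omega)\cdot h .$$
Suppose that $h$ and $\ell$ satisfy the hypotheses of [1], and that $\rho$ and its derivatives up to order three are bounded. Then $r$ satisfies those hypotheses as well. In particular, the search problems of Section VI are instances of the problem in [1].

## III. RELAXATION OF THE APPROXIMATE PROBLEM

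### A. Preliminary Results

A relaxed control is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. It acts in (1) and (2) by averaging $h$ and $\ell$ against $\mu_t$. Let $\bar H$ be the set of pairs $(\xi,\mu)$, with the weak-* topology on $\mu$.

We use the following standard facts [16], applied after cutting off the data outside a neighborhood of $X_0$. The space $\bar H$ is compact and metrizable, and $H$ is dense in it. The maps $\eta\mapsto x^\eta\in C([0,1];\mathbb R^n)$ and $\eta\mapsto z(\eta,\omega)$ are continuous. Hence $J^M$ attains its minimum on $\bar H$, and this minimum equals $\inf_HJ^M$. The strong law of large numbers in the separable Banach space $C(\bar H)$ gives
$$\sup_{\bar H}|J^M-J|\to0\quad\text{almost surely.} \tag{4}$$

### B. Local Perturbations of One Target

Fix $M$ and $i\le M$, and freeze the whole sample except $b_i$. Regard the objective as a function of $\eta\in\bar H$ and of the path $y=y_i$:
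$$F(\eta,y)=F_0(\eta)+\tfrac1MG(z(\eta,y)),\qquad z(\eta,y)=\zeta(\eta)+\int_0^1\rho(x^\eta,y)\,dt .$$
The functions $F_0$ and $\zeta$ are continuous and do not depend on $y$.

Put $d=n+M$. Fix $L_2$-orthonormal functions $\psi_1,\dots,\psi_{d+1}\in C_c^\infty(0,1)$ with $\int\psi_j(s)ds=\int s\psi_j(s)ds=0$. For $t_0\in(0,1)$ and $0<\tau<1-t_0$, let $g_1,\dots,g_N$, with $N=l(d+1)$, be the paths
$$t\mapsto\psi_j\big((t-t_0)/\tau\big)\,e,$$
where $e$ ranges over the coordinate vectors of $\mathbb R^l$. We suppress their dependence on $(t_0,\tau)$. The local oscillation of $y$ is measured by
$$\Delta_1(y)=\max_j\Big|\int_0^1\psi_j(s)y(t_0+\tau s)ds\Big|,\qquad \Delta_2(y)=\int_0^1|y(t_0+\tau s)-y(t_0)|^2ds .$$

**Lemma 1.** Suppose that Assumption 3 holds. Fix $t_0$, and let $\nu$ be the law of $y^0(\cdot,\vartheta_i)+b$ under $\gamma$.

i) $\int(\Delta_1+\Delta_2)\,d\nu\le C\tau^\alpha$, with $C$ independent of $\tau$.

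ii) For every Borel set $E$ of paths and every $\Lambda>0$,
$$\nu\Big\{y\in E:\ y+\sum_ja_jg_j\notin E\Big\}\to0\quad\text{as }\tau\to0,$$
uniformly in $a\in[0,\Lambda\tau^\alpha]^N$.

*Proof.* See Appendix.

### C. Localized Value Functions

Fix a countable base of nonempty open sets $O\subset\bar H$, and a point $\eta_O$ in each. For $\eta\in O$ define
$$\Gamma_\eta(y)=F(\eta,y)-F(\eta_O,y),\qquad W_O(y)=\inf_{\eta\in O}\Gamma_\eta(y),$$
$$\delta(O)=\sup_{\eta\in O}\big(\|x^\eta-x^{\eta_O}\|_\infty+|\zeta(\eta)-\zeta(\eta_O)|\big).$$
Every point of $\bar H$ has basic neighborhoods with arbitrarily small $\delta(O)$. Subtracting $F(\eta_O,y)$ removes most of the curvature that is present when the control is held fixed.

**Lemma 2.** Suppose that Assumptions 1-2 hold. For each $R$ there is a constant $C_R$, independent of the frozen sample, $O$, $t_0$ and $\tau$, with the following property. Let $\sup|\zeta|\le R$, $\|y\|_\infty\le R+1$, $\eta\in O$, $\delta=\delta(O)$ and $g\in\{g_1,\dots,g_N\}$. Then $\chi(a)=\Gamma_\eta(y+ag)$ satisfies:

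i) $\chi'$ is Lipschitz with constant $C_R(\delta+\tau)\tau$ on the interval where $\|y+ag\|_\infty\le R+1$.

ii) $|\chi'(0)|\le C_R\,\tau\,\big(\delta\Delta_1(y)+\Delta_2(y)+\tau\big)$.

*Proof.* See Appendix.

## IV. SECOND-ORDER OPTIMALITY CONDITIONS

In this section we show that a minimizer which mixes velocities is very sensitive to the target path, and that such sensitivity has probability zero.

**Definition 2.** A local minimizer $\eta$ of $F(\cdot,y)$ on $\bar H$ is *soft at* $t_0$ if there is a $c>0$ with the following property. For each sufficiently small $\tau$, there are $g\in\{g_1,\dots,g_N\}$ and points $\eta_a\in\bar H$, with $\eta_a\to\eta$ as $a\to0$, such that
$$F(\eta_a,y+ag)\le F(\eta,y+ag)-c\tau a^2 \tag{5}$$
for all sufficiently small $|a|$.

A variation supported on an interval of length $\tau$ has a second-order cost that is trivially $O(\tau^2)$. We need $O(\tau^3)$. The next lemma obtains this from optimality, without any regularity in time.

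**Lemma 3.** Let $v,q\in L_\infty([0,1];\mathbb R^d)$ and $K\ge0$. For scalar $\beta\in L_\infty[0,1]$ put $w(t)=\int_0^t\beta v\,ds$. Suppose that
$$\int_0^1\big(\beta\,q\cdot w+K|w|^2\big)dt+K|w(1)|^2\ge0\qquad\text{for all }\beta. \tag{6}$$
Then for almost every $t_0$ there is a $C_0$ such that, for all sufficiently small $\tau$,
$$\Big|\int_0^1\beta\,q\cdot w\,dt\Big|\le C_0\|\beta\|_\infty^2\tau^3$$
whenever $\beta$ vanishes outside $[t_0,t_0+\tau]$ and $w(1)=0$.

*Proof.* See Appendix.

**Proposition 1.** Suppose that Assumptions 1-2 hold. Let $\eta=(\xi,\mu)$ be a local minimizer of $F(\cdot,y)$, with trajectory $x$. Then $\eta$ is soft at almost every $t$ at which the following condition fails:
$$G'(z(\eta,y))\,\rho_{yx}(x(t),y(t))\big[h(x(t),u,t)-\dot x(t)\big]=0\quad\text{for }\mu_t\text{-a.e. }u. \tag{7}$$

*Proof.* We may assume that $\kappa=G'(z(\eta,y))/M\ne0$. Fix a coordinate vector $e\in\mathbb R^l$ and put
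$$\varphi(t,u)=e^T\rho_{yx}(x(t),y(t))\big[h(x(t),u,t)-\dot x(t)\big],\qquad \sigma(t)=\int\varphi^2d\mu_t .$$
It suffices to prove softness at almost every $t_0$ with $\sigma(t_0)>0$.

*Step 1: the second variation.* The function $\varphi$ is bounded and $\int\varphi\,d\mu_t=0$. For $\beta\in L_\infty$ and small $\epsilon$ of either sign,
$$\mu_t^\epsilon=\big(1+\epsilon\beta(t)\varphi(t,\cdot)\big)\mu_t$$
is therefore a relaxed control, and $\eta^\epsilon=(\xi,\mu^\epsilon)\to\eta$.

Append the $M$ running integrals to the state. This gives a state $X=(x,z_1,\dots,z_M)\in\mathbb R^d$, a vector field $\tilde h(X,u,t)$, and a terminal cost $\Psi(X)=\frac1M\sum_jG(z_j)$. The perturbed state solves
$$\dot X^\epsilon=\mathcal A(X^\epsilon,t)+\epsilon\beta\,\mathcal C(X^\epsilon,t),\qquad \mathcal A=\int\tilde h\,d\mu_t,\quad \mathcal C=\int\tilde h\varphi\,d\mu_t .$$
Along the unperturbed trajectory $X$, define $Y$, $p$, $v$ and $q$ by
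$$\dot Y=\mathcal A_XY,\quad Y(0)=I,\qquad \dot p=-\mathcal A_X^Tp,\quad p(1)=\nabla\Psi(X(1)),$$
$$v=Y^{-1}\mathcal C,\qquad q=Y^T\mathcal C_X^Tp .$$
With $w(t)=\int_0^t\beta v\,ds$, Gronwall's inequality gives, uniformly in $t$,
$$X^\epsilon-X=\epsilon Yw+O(\epsilon^2). \tag{8}$$
Moreover,
$$\tfrac{d}{dt}\,p\cdot(X^\epsilon-X)=p\cdot\big[\mathcal A(X^\epsilon,t)-\mathcal A(X,t)-\mathcal A_X(X,t)(X^\epsilon-X)\big]+\epsilon\beta\,p\cdot\mathcal C(X^\epsilon,t).$$
Integrate this identity, and use (8) and the Lipschitz continuity of $\mathcal A_X$, $\mathcal C_X$ and $\nabla\Psi$. We obtain
$$F(\eta^\epsilon,y)-F(\eta,y)=\epsilon\int_0^1\beta\,p\cdot\mathcal C\,dt+\epsilon^2\int_0^1\beta\,q\cdot w\,dt+\mathcal E, \tag{9}$$
$$|\mathcal E|\le K\epsilon^2\Big(\int_0^1|w|^2dt+|w(1)|^2\Big)+O(|\epsilon|^3),$$
where $K$ does not depend on $\beta$. By local optimality, the first-order term vanishes and (6) holds.

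*Step 2: a variation that returns to the trajectory.* Let $t_0$ be a Lebesgue point of $v$ at which $\sigma(t_0)>0$ and the conclusion of Lemma 3 holds. Let $\Pi$ be the projection $X\mapsto x$. Discarding a null set of $t_0$, we also have
$$e^T\rho_{yx}(x(t_0),y(t_0))\,\Pi Y(t_0)v(t_0)=\sigma(t_0),$$
because $\Pi\mathcal C=\int(h-\dot x)\varphi\,d\mu_t$.

For small $\tau$, choose a unit vector $\theta\in\mathbb R^{d+1}$ such that, with
$$\psi=\sum_j\theta_j\psi_j,\qquad \beta(t)=\psi'\big((t-t_0)/\tau\big),$$
we have $w(1)=0$. This is possible because it imposes only $d$ linear equations. Then $w$ is supported in $[t_0,t_0+\tau]$, and uniformly there
$$w(t)=\tau\psi\big((t-t_0)/\tau\big)v(t_0)+o(\tau).$$
By (9) and Lemma 3, there is a $C_1>0$, independent of $\tau$, with
$$F(\eta^\epsilon,y)-F(\eta,y)\le C_1\tau^3\epsilon^2+O(|\epsilon|^3). \tag{10}$$

Choose $j$ with $|\theta_j|\ge(d+1)^{-1/2}$, and put $g(t)=\psi_j((t-t_0)/\tau)e$. By orthonormality,
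$$D:=\kappa\int_0^1g^T\rho_{yx}(x,y)\,\Pi Yw\,dt=\kappa\theta_j\sigma(t_0)\tau^2+o(\tau^2). \tag{11}$$

*Step 3: the response to the target.* Fix $\tau$ and $s\in\mathbb R$, set $\epsilon=sa$, and let $a\to0$. Since $w(1)=0$, (8) gives $z(\eta^\epsilon,y)-z(\eta,y)=O(a^2)$. Expanding $\rho$ gives
$$z(\eta^\epsilon,y+ag)-z(\eta,y+ag)=z(\eta^\epsilon,y)-z(\eta,y)+a\epsilon D/\kappa+o(a^2).$$
Both differences of $z$ are thus $O(a^2)$. Apply the mean value theorem for $G$ to each of them, and use (10):
$$F(\eta^{sa},y+ag)-F(\eta,y+ag)\le(C_1\tau^3s^2+Ds)a^2+o(a^2).$$
For $s=-D/(2C_1\tau^3)$ the coefficient of $a^2$ is $-D^2/(4C_1\tau^3)$. By (11), this is at most $-2c\tau$ for some $c>0$ and all small $\tau$. Hence (5) holds. ∎

**Proposition 2.** Suppose that Assumptions 1-3 hold. Almost surely, the set of times at which some local minimizer of $F(\cdot,y_i)$ is soft has Lebesgue measure zero.

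*Proof.* Define
$$D^2W_O(y;g)=\limsup_{k\to\infty}k^2\big[W_O(y+g/k)+W_O(y-g/k)-2W_O(y)\big].$$
Fix the frozen sample and $t_0$. Fix also an integer $R\ge\sup|\zeta|$, a rational $c>0$, a basic set $O$ with $\delta=\delta(O)\le1$, and an integer $k_0$ with $2^{-k_0}<1-t_0$. Let $E$ be the Borel set of paths $y$ with $\|y\|_\infty\le R$ and
$$\min_{j\le N}D^2W_O(y;g_j)\le-c\tau\qquad\text{for all }\tau=2^{-k},\ k\ge k_0. \tag{12}$$
In Steps 1 and 2, $\tau$ takes only these values.

*Step 1: $E$ fills a small part of each cube.* Fix $\Lambda\ge1$ and put $L=\Lambda\tau^\alpha$. For $y\in E$ and $a\in[0,L]^N$, put $y_a=y+\sum_ja_jg_j$. Let $\phi_\tau(y)$ be the fraction of the cube on which $y_a\in E$. For small $\tau$,
$$\|y_a\|_\infty\le R+1,\qquad \Delta_1(y_a)\le\Delta_1(y)+CL,\qquad \Delta_2(y_a)\le2\Delta_2(y)+CL^2 .$$

Let $\chi:[0,L]\to\mathbb R$ be the restriction of $a\mapsto W_O(y_a)$ to a segment parallel to the $j$th axis. Lipschitz and semiconcavity bounds are preserved by infima. By Lemma 2, $\chi$ is $A_1$-Lipschitz and $\chi(s)-A_2s^2/2$ is concave, where
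$$A_1=C\tau\big(\delta L+L^2+\tau+\Delta_1(y)+\Delta_2(y)\big),\qquad A_2=C_R(\delta+\tau)\tau .$$
Thus $\chi''$ exists almost everywhere and agrees almost everywhere with $D^2W_O(y_a;g_j)$. It satisfies
$$A_2-\chi''\ge0,\qquad \int_0^L(A_2-\chi'')\,ds\le A_2L+2A_1 .$$
Hence $\{\chi''\le-c\tau\}$ has measure at most $(A_2L+2A_1)/(c\tau)$. Integrating over the other coordinates and summing over $j$ gives
$$\phi_\tau(y)\le\frac{C_R'}{c}\Big(\delta+\tau+L+\frac{\tau+\Delta_1(y)+\Delta_2(y)}{L}\Big). \tag{13}$$
Here $C_R'\ge C_R$ depends only on $C_R$, $N$ and the functions $\psi_j$.

*Step 2: $E$ is null if $\delta\le c/(2C_R')$.* By Lemma 1 ii) and Fubini's theorem, $\int_E\phi_\tau\,d\nu\to\nu(E)$. Integrate (13) over $E$, using Lemma 1 i) and $\tau\le\tau^\alpha$. In the limit we obtain
$$\nu(E)\le\tfrac12\nu(E)+C/\Lambda,$$
with $C$ independent of $\Lambda$. Letting $\Lambda\to\infty$ gives $\nu(E)=0$.

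*Step 3: these sets cover all soft minimizers.* Suppose that $\eta$ is soft at $t_0$ for the path $y$. We may take $c$ in (5) rational. Choose an integer $R$ that bounds $\|y\|_\infty$ and $\sup|\zeta|$. Choose $O\ni\eta$ so small that $\eta$ minimizes $F(\cdot,y)$ on $O$ and
$$\delta(O)\le\min\{1,c/(2C_R')\}. \tag{14}$$
Then $W_O(y)=\Gamma_\eta(y)$. For the direction $g$ in (5) and small $|a|$,
$$W_O(y+ag)\le\Gamma_\eta(y+ag)-c\tau a^2 .$$
By Lemma 2 i), for all small $\tau$,
$$D^2W_O(y;g)\le C_R(\delta(O)+\tau)\tau-2c\tau\le-c\tau .$$
So $y$ belongs to one of the countably many null sets of Step 2.

Finally, the infima and suprema over $O$ and $\bar H$ may be taken over fixed countable dense subsets. Conditions (12) and (14), and the bounds by $R$, are therefore jointly measurable in $t_0$ and the whole sample. Take the union over $(R,c,O,k_0)$ of the sets that they define. Its sections in the variable $b_i$ are $\gamma$-null. Fubini's theorem proves the claim under $(\pi\otimes\gamma)^M$, and absolute continuity gives it under $P^M$. ∎

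## V. EXISTENCE AND ACCUMULATION OF APPROXIMATE SOLUTIONS

We can now state the main result.

**Theorem 1.** Suppose that Assumptions 1-3 hold. Almost surely, for every $M$, every local minimizer $(\xi,\mu)$ of $J^M$ on $\bar H$ satisfies (7) with $y=y_i$, for all $i\le M$ and almost every $t$. If Assumption 4 also holds and $M\ge M_0$, then its trajectory satisfies
$$h(x(t),u,t)=\dot x(t)\qquad\text{for }\mu_t\text{-a.e. }u\text{ and a.e. }t. \tag{15}$$

*Proof.* The first claim follows from Propositions 1 and 2, applied to each pair $(M,i)$. For $t>0$ the vector $(y_1(t),\dots,y_{M_0}(t))$ has a Lebesgue density. By Fubini's theorem, almost surely it avoids the exceptional set of Assumption 4 for almost every $t$. Then (7) implies (15). ∎

**Theorem 2.** Suppose that Assumptions 1-4 hold. Almost surely, Problem $B^M$ has a solution in $H$ for every $M\ge M_0$. Moreover, each minimizing sequence for such a problem has a subsequence whose velocities converge in $L_2$ to the velocity of an optimal trajectory.

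*Proof.* Let $(\xi,\mu)$ minimize $J^M$ on $\bar H$, with trajectory $x$. By (15), $\mu_t$ is carried by
$$U(t)=\{u\in U:h(x(t),u,t)=\dot x(t)\}.$$
Let $Z(t)\subset\mathbb R^M$ be the image of $U(t)$ under $u\mapsto(\ell(x(t),u,t,\vartheta_i))_{i\le M}$. This multifunction is measurable, bounded and compact-valued.

Aumann's theorem [17] states that $\int Z\,dt=\int\operatorname{co}Z\,dt$. With Filippov's selection lemma [7], it gives a measurable $u(t)\in U(t)$ for which the $M$ integrals of $\ell$ equal those for $\mu$. This control has the trajectory $x$ and the same cost, so it solves Problem $B^M$.

A minimizing sequence $(\xi_k,u_k)$ has a subsequence that converges in $\bar H$ to such a minimizer. Along it, by (15),
$$\int_0^1|h(x,u_k,t)-\dot x|^2dt\to\int_0^1\!\!\int|h(x,u,t)-\dot x|^2d\mu_t\,dt=0 .$$
The trajectories converge uniformly, so the second claim follows. ∎

**Remark 2.** Take $M=1$, $G(z)=z$ and $\rho=\epsilon\langle x,y\rangle$ with $\epsilon\neq0$. Every deterministic Lagrange problem satisfying Assumption 1 then becomes solvable almost surely when $\epsilon\langle b(t),x\rangle$ is added to its running cost, with $b$ a Brownian path.

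The same mechanism obstructs convergence as $M\to\infty$. Call a control *bang-bang* if it lies almost everywhere in the set $\operatorname{ext}U$ of extreme points of $U$.

**Theorem 3.** Suppose that Assumptions 1-4 hold. Let $U$ be convex with $\operatorname{ext}U$ closed. Let $\ell$ be affine in $u$, and let $h=h_0(x,t)+h_1(x,t)u$ with each $h_1(x,t)$ injective. Almost surely, every sequence $\eta_M=(\xi_M,u_M)$, $M\ge M_0$, of solutions of Problems $B^M$ has the following properties.

i) Each $u_M$ is bang-bang.

ii) If a subsequence converges weakly to $(\xi^*,u^*)$, then this pair solves Problem $B$. The convergence holds in $L_2$ if and only if $u^*$ is bang-bang.

In particular, if Problem $B$ has no bang-bang solution, then $\{\eta_M\}$ has no $L_2$ accumulation point.

*Proof.* Proof of i): Select measurably a vector $\tilde u(t)$ of largest norm with $u_M(t)\pm\tilde u(t)\in U$. The relaxed control that gives mass $1/2$ to each of these points has the same trajectory and cost as $u_M$. It therefore minimizes $J^M$ on $\bar H$. By (15), $h_1\tilde u=0$, so $\tilde u=0$ almost everywhere.

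Proof of ii): A further subsequence converges in $\bar H$, and by (4) its limit minimizes $J$. The barycenter of this limit is $u^*$, which has the same cost. If the convergence holds in $L_2$, then a subsequence converges almost everywhere, and $u^*$ is bang-bang because $\operatorname{ext}U$ is closed. Conversely, $U$-valued controls that converge weakly to a bang-bang control converge in $L_1$; see [18] and [10, Proposition 2.6]. Since they are bounded, they converge in $L_2$. ∎

## VI. APPLICATION TO SEARCH AND TRACKING

### A. Search for a Diffusing Target

Let $n=l=2$, $\Xi=\{0\}$, $\ell=0$ and $G(z)=e^{-z}$. We use the Poisson scan sensor with the parameter values of [1]:
$$\rho(x,y)=\Phi(-|x-y|^2/10),$$
where $\Phi$ is the standard normal distribution function. At distance $s=|x-y|$, the matrix $\rho_{xx}=-\rho_{yx}$ has eigenvalues
$$-\tfrac15\Phi'(s^2/10)\qquad\text{and}\qquad\tfrac15\Phi'(s^2/10)\,(s^4/50-1).$$
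It is singular only for $s=50^{1/4}$, and negative definite for smaller $s$. Triples of points on a common circle of this radius form a null set in $\mathbb R^6$. Hence Assumption 4 holds with $M_0=3$.

**Proposition 3.** Let the target be a planar Brownian motion from the origin, conditioned to stay in the unit disc during $[0,1]$.

i) For the constant-speed searcher $\dot x=(\cos u,\sin u)$, $|u|\le\pi$, Problem $B$ has no solution. Almost surely, Problem $B^M$ has a solution for every $M\ge3$.

ii) For the searcher $\dot x=u$, $|u|\le1$, Problem $B$ has the unique solution $u^*=0$. Almost surely, $\|u_M-u^*\|_2=1$ for every $M\ge3$ and every solution $u_M$ of Problem $B^M$.

*Proof.* On the convex set of 1-Lipschitz paths from the origin we have $|x-y|\le2<50^{1/4}$. So $z$ is strictly concave in the path, and $J$ is strictly convex. By symmetry $J$ is even, and its unique minimizer on this set is $x\equiv0$. This path is a uniform limit of constant-speed trajectories but is not one of them. The remaining claims follow from Theorems 2 and 3. ∎

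### B. Tracking and the Roughness Threshold

Let $n=m=l=1$, $\dot x=u$, $U=[-1,1]$, $\Xi=\{0\}$, $G(z)=z$ and $\rho=(x-y)^2$. Let $y=b$ have a Gaussian law of index $\alpha$. Up to an additive constant,
$$J^M=\int_0^1\big[\ell+(x-\bar y_M)^2\big]dt,\qquad \bar y_M=\frac1M\sum_{i=1}^My_i .$$
For $\ell=0$, the unique solution of Problem $B$ is $u^*=0$.

**Proposition 4.** Let $\alpha>1$. Almost surely:

i) For $\ell=1-u^2$, Problem $B^M$ has no solution for all large $M$.

ii) For $\ell=0$, the solutions of Problems $B^M$ converge uniformly to $u^*=0$.

Thus Theorems 2 and 3 extend to no index $\alpha>1$.

*Proof.* By (3), $\int\lambda^2(1+|\lambda|^\epsilon)f\,d\lambda<\infty$ for some $\epsilon>0$. Kolmogorov's criterion shows that $\dot b$ exists and is a continuous centered Gaussian process. By the strong law in $C[0,1]$, $\|\dot{\bar y}_M\|_\infty\to0$.

Once this norm is less than one, $u_M=\dot{\bar y}_M$ is the solution for $\ell=0$. For $\ell=1-u^2$, trajectories with $|u|=1$ approximate $\bar y_M$ uniformly, so the displayed integral has infimum zero. Attaining it would require both $|u|=1$ and $u=\dot{\bar y}_M$. ∎

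For $\alpha<1$ we can also bound from below how fast the sampled controls oscillate.

**Proposition 5.** Let $\ell=0$ and let $b$ be a standard fractional Brownian motion of index $\alpha\in(0,1)$. Let $N_M\le\infty$ be the number of switches of the solution of Problem $B^M$. There is a $C$, depending only on $\alpha$, such that for all $M$ and $0<\epsilon\le1/2$,
$$\Pr\big(N_M+1\le\epsilon M^{1/(2-2\alpha)}\big)\le C\epsilon^{2-2\alpha}.$$

*Proof.* Put $T=M^{1/(2-2\alpha)}$. Then $\tilde b(t)=T\bar y_M(t/T)$ is a standard fractional Brownian motion on $[0,T]$. The rescaled optimal trajectory $\tilde x(t)=Tx(t/T)$ minimizes $\int_0^T(\tilde x-\tilde b)^2dt$ among 1-Lipschitz paths from zero. Its slope is $\pm1$ by Theorem 3.

The path $Z(t)=\min_{s\in[0,T]}(\tilde b(s)+|t-s|)$ is 1-Lipschitz. Splitting $|t-s|$ into dyadic ranges, and using self-similarity and Gaussian tails, bounds $\mathbb E(\tilde b(t)-Z(t))^2$ uniformly in $t$ and $T$. Comparison with $Z-Z(0)$ gives $\mathbb E\int_0^T(\tilde x-\tilde b)^2dt\le CT$.

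Put $\lambda=1/(2\epsilon)\ge1$. We may assume that $\lambda\le T/2$, since otherwise the event is empty. The preceding bound gives
$$\mathbb E\int_0^{T-\lambda}|\tilde x(t+\lambda)-\tilde x(t)|^2dt\le CT\lambda^{2\alpha}.$$
If $N_M+1\le\epsilon T$, the times $t\le T-\lambda$ with no switch in $(t,t+\lambda)$ have measure at least $T/2$. The integral is then at least $\lambda^2T/2$. Markov's inequality completes the proof. ∎

For a Brownian target, the exact solution of the sampled problem therefore switches at least on the order of $M$ times, although the true optimal control is constant.

## VII. CONCLUSIONS

Under Assumptions 1-4, the roughness of the sampled target paths almost surely prevents optimal controls from mixing velocities. This gives existence without convexity. For the affine problems of Theorem 3, it also confines the $L_2$ accumulation points to bang-bang solutions, although the optimal values converge by (4). The range $\alpha\le1$ is sharp.

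We have not treated terminal or state constraints, and we have not proved an upper bound on the number of switches. Assumption 4 fails for the turn-rate-limited vehicle of [1], because the sensor does not depend on the heading. We make no claim about the singular arcs of that vehicle.

## APPENDIX

**Proof of Lemma 1.** Proof of i): The Lipschitz path $y^0$ contributes $O(\tau)$ to $\Delta_1$ and $O(\tau^2)$ to the bound for $\Delta_2$. It remains to treat one component of $b$.

The two vanishing moments give $|\hat\psi_j(\lambda)|\le C\min(\lambda^2,1)$. By (3), the variance of $\int\psi_j(s)b(t_0+\tau s)ds$ is
$$\int|\hat\psi_j(\tau\lambda)|^2f(\lambda)\,d\lambda\le C\tau^4+C\tau^{2\alpha}\int\min(\lambda^4,1)|\lambda|^{-2\alpha-1}d\lambda\le C\tau^{2\alpha}.$$
For $|t-t_0|\le\tau$,
$$\mathbb E|b(t)-b(t_0)|^2\le\tau^2\int_{|\lambda|\le1}\lambda^2f\,d\lambda+4\tau^\alpha\int_{|\lambda|>1}|\lambda|^\alpha f\,d\lambda\le C\tau^\alpha .$$

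Proof of ii): Let $g(t)=\psi_j((t-t_0)/\tau)$. Since $g(0)=0$,
$$g(t)=\frac1{2\pi}\int(e^{\mathrm i\lambda t}-1)\hat g(\lambda)\,d\lambda .$$
For one component of $b$ and any finite linear combination, the Cauchy–Schwarz inequality gives
$$\Big|\sum_kc_kg(t_k)\Big|^2\le\frac1{4\pi^2}\int\frac{|\hat g|^2}{f}\,d\lambda\ \operatorname{Var}\Big(\sum_kc_kb(t_k)\Big).$$
By (3) and a change of variables, the integral is at most $C\tau^{-2\alpha}$. Hence $g_a=\sum_ja_jg_j$ has Cameron–Martin norm at most $C\Lambda$.

By the Cameron–Martin theorem [19], translation by a path of norm $A$ gives a law whose density has $L_2(\nu)$ norm $e^{A^2/2}$. So for every Borel set $E'$,
$$\nu\{y:y+g_a\in E'\}\le e^{C\Lambda^2}\nu(E')^{1/2}.$$

Given $\epsilon>0$, choose a compact set $E_1$ and an open set $E_2$ with $E_1\subset E\subset E_2$ and $\nu(E_2\setminus E_1)\le\epsilon$. Since $\|g_a\|_\infty\le C\Lambda\tau^\alpha$, we have $E_1+g_a\subset E_2$ for all small $\tau$ and all $a$. The probability in ii) is then at most $\epsilon+e^{C\Lambda^2}\sqrt\epsilon$. ∎

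**Proof of Lemma 2.** Write $z(a)=z(\eta,y+ag)$ and $z_O(a)=z(\eta_O,y+ag)$. Then
$$M\chi'=G'(z)z'-G'(z_O)z_O'.$$
All arguments of $\rho$ and $G$ lie in compact sets determined by $R$. The path $g$ is uniformly bounded and supported on an interval of length $\tau$. Hence the first two derivatives of $z$ and $z_O$ are $O(\tau)$, and
$$|z-z_O|\le C\delta,\qquad |z''-z_O''|\le C\delta\tau .$$
The functions $G'\circ z$ and $G'\circ z_O$ are Lipschitz with constant $C\tau$. The product rule gives $|\chi''|\le C(\tau^2+\delta\tau)$ almost everywhere, which proves i).

The trajectories are uniformly Lipschitz. So on $[t_0,t_0+\tau]$,
$$\rho_y(x^\eta(t),y(t))=\rho_y^0+\rho_{yy}^0\,(y(t)-y(t_0))+O\big(\tau+|y(t)-y(t_0)|^2\big),$$
where the superscript denotes evaluation at $(x^\eta(t_0),y(t_0))$. Write $g=\psi_j((\cdot-t_0)/\tau)e$. Since $\int\psi_j=0$,
$$z'(0)=\tau\,e^T\rho_{yy}^0\int_0^1\psi_j(s)y(t_0+\tau s)\,ds+O\big(\tau^2+\tau\Delta_2(y)\big).$$
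The same formula holds for $\eta_O$. The matrices $G'(z(0))\rho_{yy}^0$ for $\eta$ and for $\eta_O$ differ by $O(\delta)$. Subtracting proves ii). ∎

**Proof of Lemma 3.** The subspaces $V_t=\{\int_0^t\beta v\,ds:\beta\in L_\infty\}$ increase with $t$. Apart from finitely many points, $(0,1)$ is therefore a union of open intervals on which $V_t$ is constant. Work on one such interval, with $V_t=V$. Integrals of $v$ over its subintervals lie in $V$, so $v(t)\in V$ almost everywhere on it.

For $w_0\in V$ define
$$S_t(w_0)=\inf_{\beta\in L_\infty}\Big\{\int_t^1\big(\beta\,q\cdot w+K|w|^2\big)ds+K|w(1)|^2\Big\},\qquad w(s)=w_0+\int_t^s\beta v .$$
This infimum is finite. To see this, precede $\beta$ by a fixed control that steers $0$ to $w_0$ on $[0,t]$, and apply (6).

The function $S_t$ is a quadratic form on $V$. Indeed, the expression in braces equals $Q_0(w_0)+2\mathcal L(w_0,\beta)+Q_1(\beta)$, with $Q_0,Q_1$ quadratic, $\mathcal L$ bilinear, and $Q_1\ge0$ by (6). Finiteness means that $\mathcal L(w_0,\cdot)$ is bounded for the seminorm $Q_1^{1/2}$. The infimum is then $Q_0(w_0)-\|\mathcal L(w_0,\cdot)\|_*^2$, and this dual norm is Hilbertian. We identify $S_t$ with a symmetric operator on $V$.

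Let $t'>t$ lie in the same interval. Taking $\beta$ equal to a constant $\beta_0$ on $[t,t']$ gives
$$S_t(w_0)\le\int_t^{t'}\big(\beta_0\,q\cdot w+K|w|^2\big)ds+S_{t'}(w(t')). \tag{16}$$
With $\beta_0=0$, this shows that $S_t+KtI$ is nondecreasing. By polarization, $S_t$ is differentiable almost everywhere.

Let $t$ be a point of differentiability that is also a Lebesgue point of $v$ and $q$. Subtract $S_t(w_0)$ in (16), divide by $t'-t$ and let $t'\downarrow t$:
$$0\le\langle\dot S_tw_0,w_0\rangle+K|w_0|^2+\beta_0\,\langle q(t)+2S_tv(t),w_0\rangle .$$
Since $\beta_0\in\mathbb R$ is arbitrary, $q(t)\cdot w_0=-2\langle S_tv(t),w_0\rangle$ for all $w_0\in V$.

Now let $t_0$ be a point of differentiability of $S$, and let $\beta$ be as in the statement. Then $w$ takes values in $V$ and vanishes at $t_0$ and $t_0+\tau$. By symmetry of $S_{t_0}$, we have $\int\langle S_{t_0}\dot w,w\rangle dt=0$. Hence
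$$\int_0^1\beta\,q\cdot w\,dt=-2\int_{t_0}^{t_0+\tau}\big\langle(S_t-S_{t_0})\dot w,w\big\rangle\,dt .$$
On this interval $\|S_t-S_{t_0}\|=O(\tau)$, $|\dot w|\le\|\beta\|_\infty\|v\|_\infty$ and $|w|\le\tau\|\beta\|_\infty\|v\|_\infty$. The bound follows. ∎
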